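# How Much Is an LLM Prior Worth in RL? A Minimax Answer

Claude

*Autonomous unpublished manuscript*

## Abstract

A large language model (LLM) supplies a policy prior for reinforcement learning (RL). Zhang et al. (2024) argued that the cost of learning from such a prior should be proportional to the Kullback–Leibler divergence $\kappa$ between the optimal policy and the LLM policy. We prove this law, in sharp form, for arbitrarily large state and action spaces. In $d$-dimensional linear MDPs with horizon $H$, the minimax number of episodes needed for an $\epsilon$-optimal policy is $\tilde\Theta(H^3d\kappa/\epsilon^2)$ for every $0<\kappa\le d$. The upper bound has no burn-in term and is attained by an on-policy algorithm, $\mathtt{LINPO}$, whose regret is $\tilde O(\sqrt{H^3d\kappa K})$ over $K$ episodes. Earlier guarantees multiply the prior-free complexity by $\kappa$, so they help only when the LLM nearly solves the task alone. In ours, $\kappa$ replaces the log covering number of the value class. The same theorem covers kernel MDPs, and with a uniform prior it gives $\tilde O(\sqrt{H^4dK\log|\mathcal A|})$ regret for linear MDPs with action set $\mathcal A$.

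## 1 Introduction

Pretrained language models propose sensible actions in environments they have never interacted with, and RL can correct their remaining mistakes from feedback. Zhang et al. (2024) measure the quality of such a model by one number, $\kappa=\mathrm{KL}(\pi^*\Vert\pi^{\mathrm{LLM}})$. When $\pi^*$ is deterministic, this is the log-loss of the LLM on an optimal episode. Their algorithm $\mathtt{LINVIT}$ is designed so that its sample complexity in tabular MDPs scales with $\kappa$.

However, existing theory shows a benefit only in a narrow regime. For small $\epsilon$, a linear MDP can be learned from $\tilde O(H^3d^2/\epsilon^2)$ episodes with no prior at all. The KL-based guarantees in Table 1 are at least $\kappa$ times the corresponding prior-free cost, so they improve on discarding the LLM only if $\kappa\lesssim1$. Such an LLM already plays a flawless episode with constant probability. The case of interest is $\kappa\gg1$, where the LLM is informative but almost never succeeds unaided. This leads to the question:

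> *How many episodes of RL does each nat of the LLM's error cost?*

For linear MDPs the answer is $\tilde\Theta(H^3d/\epsilon^2)$ episodes per nat, until the prior-free cost is reached at $\kappa\approx d$. A prior can therefore save a polynomial factor even when its chance of an optimal episode is exponentially small.

| Work | Model | Episodes, up to logarithms |
|---|---|---|
| Zhang et al. (2024) | tabular | $H^6SA^4\kappa/\epsilon^2$ |
| Tiapkin et al. (2024) | linear | $H^5d^2\kappa/\epsilon^2$ |
| He et al. (2023), no prior | linear | $H^3d^2/\epsilon^2+\mathrm{poly}(d,H)/\epsilon$ |
| **Theorem 5.3** | linear | $H^3d\kappa/\epsilon^2$ |
| **Theorem 5.4**, lower bound for $\kappa\le d$ | linear | $H^3d\kappa/\epsilon^2$ |

*Table 1. The first two rows use regularization weight of order $\epsilon/\kappa$. In the first row, the factor $\kappa$ comes from the proof and is absent from the displayed theorem. A tabular MDP is linear with $d=SA$.*

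The usual $d^2$ is the product of an exploration dimension and the logarithm of a covering number. We remove the second factor by never building a confidence set. Our estimates need to be optimistic only on average, at one state-action pair at a time. The resulting bound (Theorem 5.2) holds for general function classes and contains no covering number.

## 2 Background

**Reinforcement Learning.** An episodic MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, an initial state $s_1$, and unknown transitions $P_h$ and rewards $r_h\in[0,1]$ for $h\in[H]$. Write $x=(s,a)$ and $P_hV(x)=\int V(s')P_h(ds'\mid x)$. Policies are Markov and possibly randomized, and all functions are assumed measurable.

Let $V^\pi$ be the expected total reward of $\pi$, let $V^*=\max_\pi V^\pi$, and let $\mathbb E_\pi$ denote expectation over an episode of $\pi$. The learner runs one policy per episode and observes its states, actions and rewards. It has no simulator. Its regret is the sum of $V^*-V^\pi$ over the policies it runs.

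We work with the losses $\ell_h=(1-r_h)/H$, which are nonnegative and sum to at most one. Let $q_h^\pi(x),v_h^\pi(s)\in[0,1]$ be the expected remaining losses under $\pi$, and let $q^*_h,v^*_h$ be their optimal values. Then
$$V^*-V^\pi=H\bigl(v_1^\pi(s_1)-v_1^*(s_1)\bigr).$$

**Decision-Making with LLMs.** The LLM is a known policy $\pi^{\mathrm{LLM}}_h(a\mid s)$. It need not belong to any parametric family or have full support.

**Function Approximation.** We use a value-closedness condition of the kind introduced by Wang et al. (2020).

**Assumption 2.1.** The learner knows classes $\mathcal F_h$ of real functions on $\mathcal S\times\mathcal A$ such that $P_hV\in\mathcal F_h$ and $\ell_h+P_hV\in\mathcal F_h$ for all $V:\mathcal S\to[0,1]$.

## 3 Using the Language Model as the Initial Policy

**Motivation.** In a bandit, exponential weights with unbiased estimates pays the KL divergence from the comparator to the initial distribution. An MDP adds a difficulty. Noise in the update harms the comparator along its own trajectories, which the learner may rarely visit, and this harm accumulates over $H$ steps.

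We handle it with two devices. First, each state raises a fictitious alarm with probability comparable to the variance of its update, and actions leading to alarms are favored. Second, estimates pass through the softplus function
$$\sigma(z)=\log(1+e^z).$$
Where an alarm is already likely, further alarms give no extra incentive. There the softplus is nearly flat, so it suppresses the noise.

> **Algorithm 1: Language-INitialized Policy Optimization ($\mathtt{LINPO}$)**
>
> **Input:** integers $T,n\ge1$ and $\Lambda\ge8$. Set $\eta=1/(64\Lambda)$ and $\pi^1=\pi^{\mathrm{LLM}}$.
>
> For $t=1,\dots,T$:
> 1. Run $\mu=\pi^t$ to collect $4\Lambda$ *pilot* batches and $4\Lambda$ *main* batches, each of $n$ episodes.
> 2. Compute the alarm rates (2) from the pilot batches.
> 3. Compute the scores (3) from the main batches.
> 4. Form $\pi^{t+1}$ by (4).
>
> **Return** $\hat\pi$, drawn uniformly from $\pi^1,\dots,\pi^T$.

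We describe one round. For a function $f_h(s,a)$, let $\mu f_h(s)$ and $\mathrm{Var}_\mu f_h(s)$ be its mean and variance over $a\sim\mu_h(\cdot\mid s)$.

**Uncertainty Estimation.** Suppose a batch has state-action pairs $X=(x^1,\dots,x^n)$ at step $h$. Its uncertainty at $x$ is
$$
\omega_h(x;X)=\min\Bigl\{1,\ \inf_{\alpha\in\mathbb R^n}\Bigl[\|\alpha\|_2^2+\sup_{f\in\mathcal F_h}\Bigl|f(x)-\sum_i\alpha_if(x^i)\Bigr|\Bigr]\Bigr\}.\tag{1}
$$
If $\omega_h<1$, the infimum has a unique minimizer $\alpha$, since the objective is lower semicontinuous and strongly convex. Given targets $Y^i$, the batch then *predicts* $\sum_i\alpha_iY^i$ at $x$. If $\omega_h=1$, it predicts zero. The *best* batch of a group at $(h,x)$ is the first one with the smallest uncertainty.

Let $\omega_h^{\rm med}(x)$ be the $2\Lambda$-th smallest uncertainty among the pilot batches. Let $\omega_h^{\min}(x)$ be the smallest uncertainty among the main batches. Define
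$$
w_h=\min\{1,40\Lambda^2\omega_h^{\rm med}\},\qquad w'_h=\min\{1,40\Lambda^2\omega_h^{\min}\}.
$$
Let $\tilde q_h(x)$ be the prediction of the best pilot batch for the targets $\sum_{k\ge h}\ell_k(s^i_k,a^i_k)$, clipped to $[0,1]$. The alarm rate is
$$
\rho_h(s)=\min\Bigl\{1,\ \frac{\mathrm{Var}_\mu\tilde q_h(s)}{16\Lambda^2}+8\,\mu w_h(s)\Bigr\}.\tag{2}
$$

**Damped Value Functions.** The best main batch makes two predictions at $(h,x)$:

- $\hat q_h(x)$, for the remaining losses $\sum_{k\ge h}\ell_k(s^i_k,a^i_k)$;
- $\hat u_h(x)$, for the probabilities $\prod_{k=h+1}^H(1-\rho_k(s^i_k))$ of no later alarm.

The score is $g_h=\sigma(\hat z_h)$, where
$$
\hat z_h(x)=\begin{cases}\hat q_h(x)+\Lambda\bigl(4\min\{\hat u_h(x)^2,4\}-3\bigr)-w'_h(x),&w'_h(x)<1,\\ -3\Lambda,&w'_h(x)=1.\end{cases}\tag{3}
$$

**Sampling Policy.** The next policy favors low scores:
$$
\pi_h^{t+1}(a\mid s)=\mu_h(a\mid s)\,e^{\eta(G_h(s)-g_h(s,a))},\qquad G_h(s)=-\frac1\eta\log\mu\bigl[e^{-\eta g_h}\bigr](s).\tag{4}
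$$

## 4 Instantiations

The function classes enter the analysis only through their average uncertainty at a fresh point:
$$
D(n)=\max_h\sup_\nu\ \mathbb E\,\omega_h\bigl(x^0;(x^1,\dots,x^n)\bigr),\qquad x^0,\dots,x^n\ \text{i.i.d. from }\nu.
$$
The query and the batch have the same distribution, so $D(n)$ involves no distribution shift.

### 4.1 Linear MDPs

In a linear MDP (Jin et al., 2020), $r_h$ and every $P_hV$ are linear in known features $\phi_h(x)\in\mathbb R^d$. Since $P_h1=1$, Assumption 2.1 holds with $\mathcal F_h$ the span of the features. We need no norm bounds.

Let $\Sigma=\sum_i\phi_h(x^i)\phi_h(x^i)^\top$. Then (1) equals $\min\{1,\phi_h(x)^\top\Sigma^\dagger\phi_h(x)\}$ if $\phi_h(x)$ lies in the range of $\Sigma$, and equals one otherwise. Predictions are ordinary least squares. A policy can be evaluated at any state from the stored fits, so $K$ episodes take time $\mathrm{poly}(d,H,K,|\mathcal A|)$.

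### 4.2 Kernel MDPs

Here $\mathcal F_h$ is the ball of radius $B$ in a reproducing kernel Hilbert space. The maximum information gain is $\gamma_N=\sup\frac12\log\det(I+\Gamma)$, where $\Gamma$ ranges over Gram matrices of $N$ points, with repetitions allowed.

**Lemma 4.1.** In a linear MDP, $D(n)\le 2d/(n+1)$. In a kernel MDP, for every integer $j\ge1$,
$$D(n)\le\frac{4\gamma_{j(n+1)}}{n+1}+\frac{B^2}{4j}.$$

*Proof.* See §C.5.

## 5 Theory

We measure the prior by the divergence used by Zhang et al. (2024) and Tiapkin et al. (2024).

**Definition 5.1.** For policies $\pi$ and $\pi'$,
$$\mathrm{KL}(\pi\Vert\pi')=\mathbb E_\pi\sum_{h=1}^H\log\frac{\pi_h(a_h\mid s_h)}{\pi'_h(a_h\mid s_h)}.$$

Below, $C$ and $c$ are positive absolute constants, and $\tilde O$ hides logarithms that do not involve $|\mathcal S|$ or $|\mathcal A|$.

**Theorem 5.2 (General classes).** Under Assumption 2.1, for every policy $\pi$, the output of $\mathtt{LINPO}$ satisfies
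$$
V^*-\mathbb EV^{\hat\pi}\le2(V^*-V^\pi)+C\Bigl(\frac{\Lambda H\,\mathrm{KL}(\pi\Vert\pi^{\mathrm{LLM}})}{T}+\Lambda^3H^2D(n)+\Lambda H^2e^{-\Lambda}\Bigr).
$$

*Proof.* See Appendix A.

A logarithmic $\Lambda$ makes the last term negligible. The prior then determines the number of rounds, and the function class determines the size of each round.

**Theorem 5.3 (Linear MDPs).** Consider a $d$-dimensional linear MDP in which some optimal policy satisfies $\mathrm{KL}(\pi^*\Vert\pi^{\mathrm{LLM}})\le\kappa$, where $\kappa>0$.

(a) If $\epsilon\ge H\min\{1,\kappa\}$, then $\pi^{\mathrm{LLM}}$ is $\epsilon$-optimal. For every smaller $\epsilon$, suitably tuned $\mathtt{LINPO}$ achieves $V^*-\mathbb EV^{\hat\pi}\le\epsilon$ using at most
$$
C\,\frac{H^3d\,\kappa}{\epsilon^2}\,\log^5\frac{2H^2}{\epsilon}\quad\text{episodes}.
$$

(b) For every $K$, suitably tuned $\mathtt{LINPO}$ has expected regret at most $C\sqrt{H^3d\kappa K}\,\log^3(2HK)$ over $K$ episodes.

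(c) There is an algorithm that does not know $\kappa$, uses at most $K$ episodes, and with probability at least $1-\delta$ returns a policy with
$$V^*-V^{\hat\pi}\le\tilde O\Bigl(\sqrt{(H^3d\kappa+H^2)/K}\Bigr).$$

*Proof.* See §B.1.

**Theorem 5.4 (Lower bound).** Let $H\ge3$, $d\ge8$, $0<\kappa\le d$ and $K\ge1$. There are a prior, a $d$-dimensional feature map, and a family of linear MDPs, each having an optimal policy with $\mathrm{KL}(\pi^*\Vert\pi^{\mathrm{LLM}})\le\kappa$, with the following property. For every algorithm using $K$ episodes, some member of the family has
$$
V^*-\mathbb EV^{\hat\pi}\ge c\min\Bigl\{H\min\{1,\kappa\},\ \sqrt{H^3d\kappa/K}\Bigr\}.
$$
Every algorithm also has expected regret at least $K$ times this quantity on some member.

*Proof.* See §B.2.

Thus the minimax sample complexity is $\tilde\Theta(H^3d\kappa/\epsilon^2)$ for all $\kappa\le d$ and all $\epsilon<cH\min\{1,\kappa\}$. Up to the constant $c$, this is the whole range of $\epsilon$ in which learning is needed. For $\kappa>d$, the lower bound at $\kappa=d$ already matches the leading term of the prior-free bound of He et al. (2023).

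**Corollary 5.5.**

(a) In a linear MDP, the uniform prior gives expected regret $\tilde O(\sqrt{H^4dK\log|\mathcal A|})$.

(b) In a linear MDP normalized as in Jin et al. (2020), $\tilde O(H^4d^2/\epsilon^2)$ episodes and time $\mathrm{poly}(d,H,1/\epsilon,|\mathcal A|)$ suffice for expected suboptimality $\epsilon$, for every $\epsilon\le H$.

(c) In a kernel MDP, Theorem 5.3(b) holds with $d$ replaced by $1+\gamma_N$, where $N=\lceil2K(1+B^2H/\kappa)\rceil$.

*Proof.* See §B.3.

## 6 Related Work

**Reinforcement Learning with a Policy Prior.** The closest results are those of Zhang et al. (2024) and Tiapkin et al. (2024), who solve a KL-regularized MDP and then bound the regularization bias. Zhao et al. (2025) prove logarithmic regularized regret in terms of an eluder dimension times a log covering number. That product is at least of order $d^2$ for linear classes. Sharp regularized rates have been studied for multi-armed bandits (Ji et al., 2026) and tabular MDPs (Liu, 2026). Xie et al. (2021) and Foster et al. (2025) measure the prior by coverage coefficients, which can be exponential in $\kappa$. To our knowledge, no earlier bound for linear MDPs has the form $d\kappa/\epsilon^2$.

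**Exploration with Function Approximation.** He et al. (2023) attain the optimal prior-free rate after a polynomial burn-in. Liu et al. (2023) avoid that burn-in with $\tilde O(H^6d^2/\epsilon^3)$ episodes. Corollary 5.5(b) improves their bound to $\tilde O(H^4d^2/\epsilon^2)$, and Corollary 5.5(a) replaces one factor of $d$ by $\log|\mathcal A|$.

For kernel MDPs, the bound of Yang et al. (2020) includes a covering number, and Vakili (2024) asked for regret of the order attainable in kernel bandits. With a uniform prior on finitely many actions, Corollary 5.5(c) has the kernel-bandit form $\sqrt{\gamma_NK\log|\mathcal A|}$ for fixed $H$, with $N=O((1+B^2)K)$.

**Techniques.** Several ingredients come from earlier work.

- Update (4) is a natural policy gradient step (Kakade, 2001). Fresh batches and on-policy uncertainty follow Liu et al. (2023).
- Unbiased estimates in exponential weights are standard for linear bandits (Bubeck et al., 2012). Luo et al. (2021) use bonuses to compensate for variance along the comparator's trajectories.
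- Alarms are related to R-max (Brafman and Tennenholtz, 2002) and to the random termination of Cassel and Rosenberg (2024) and Moulin et al. (2025).
- Definition (1) is a bias–variance criterion for linear estimators in the spirit of Donoho (1994). Lemma 4.1 is a standard leave-one-out leverage calculation.
- The lower bound combines hypercube actions (Zhou et al., 2021) with a waiting state (Domingues et al., 2021).

The new ingredient is the damped score (3) and its analysis, which permit a step size that depends only logarithmically on $H$.

## 7 Conclusion

In linear MDPs, each nat of divergence between the optimal policy and the LLM costs $\tilde\Theta(H^3d/\epsilon^2)$ episodes, up to the prior-free limit.

Several limitations remain. The LLM must be Markov in the state for which Assumption 2.1 holds. The implementation enumerates actions, although the sample complexity does not depend on their number. The regret bound holds in expectation and uses an upper bound on $\kappa$. Finally, we do not claim that the power of $H$ in the prior-free corollaries is optimal.

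## Appendix A: Proof of Theorem 5.2

We may assume $\mathrm{KL}(\pi\Vert\pi^{\mathrm{LLM}})<\infty$. The scores are bounded, so $\mathrm{KL}(\pi\Vert\pi^t)$ is finite for all $t$.

Fix a round and condition on all earlier rounds, so that $\mu=\pi^t$ is fixed. Let $\mathbb E$ average over the data of this round, and let $\mathbb E'$ average over the main batches given the pilot batches. The episodes in $\mathbb E_\mu$ and $\mathbb E_\pi$ are independent of these data. Write $q_h=q_h^\mu$ and $v_h=v_h^\mu$, and set
$$
\Delta^\mu=v_1^\mu(s_1)-v_1^*(s_1),\qquad\Delta^\pi=v_1^\pi(s_1)-v_1^*(s_1).
$$

Define the no-alarm probabilities by $\bar u_{H+1}=1$ and
$$
u_h=P_h\bar u_{h+1},\qquad\bar u_h=(1-\rho_h)\,\mu u_h.
$$
They lie in $[0,1]$ and are determined by the pilot batches. With $v_{H+1}=0$, let
$$
z_h=q_h+\Lambda(4u_h^2-3),\qquad\bar z_h=v_h+\Lambda(4\bar u_h^2-3),\qquad\Phi_h=\sigma(\bar z_h).
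$$
Finally, let $\bar w_h(x)=\mathbb E\,w'_h(x)$, and define
$$
\chi_h=\bigl((\tilde q_h-q_h)^2-w_h\bigr)_++7(\bar w_h-w_h)_+.
$$
This measures how far the pilot batches understate the uncertainty. The first lemma shows that it is negligible.

**Lemma A.1.** For every $h$ and $x$,
$$
\mathbb E\bigl((\tilde q_h(x)-q_h(x))^2-w_h(x)\bigr)_+\le e^{-\Lambda},\qquad\mathbb E\chi_h(x)\le8e^{-\Lambda}.
$$
Moreover, $\mathbb E\,\mathbb E_\mu w_h(s_h,a_h)\le80\Lambda^2D(n)$.

*Proof.* See §C.1.

The next lemma is the core of the argument. It holds at all states, including those that $\mu$ never visits.

**Lemma A.2.** For every $h$, $x$ and $s$,
$$
\mathbb E'g_h(x)\le\ell_h(x)+P_h\Phi_{h+1}(x),\qquad\mathbb E'G_h(s)\ge\Phi_h(s)-\Lambda\,\mu\chi_h(s)-e^{-\Lambda}.
$$

*Proof.* See §C.2.

By (4),
$$
\mathrm{KL}(\pi\Vert\pi^t)-\mathrm{KL}(\pi\Vert\pi^{t+1})=\eta\,\mathbb E_\pi\sum_h\bigl(G_h(s_h)-g_h(s_h,a_h)\bigr).
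$$
Take expectations and apply Lemmas A.1 and A.2. The terms $\Phi_h-P_h\Phi_{h+1}$ telescope under $\mathbb E_\pi$, and $\Phi_{H+1}=\sigma(\Lambda)$. Hence
$$
\frac{\mathrm{KL}(\pi\Vert\pi^t)-\mathbb E\,\mathrm{KL}(\pi\Vert\pi^{t+1})}{\eta}\ge\mathbb E\Phi_1(s_1)-\sigma(\Lambda)-v_1^\pi(s_1)-H(8\Lambda+1)e^{-\Lambda}.\tag{5}
$$

We have $\sigma(z)\ge z$, $\sigma(\Lambda)\le\Lambda+e^{-\Lambda}$ and $4u^2-3\ge1-8(1-u)$. Also,
$$1-\bar u_1(s_1)=1-\mathbb E_\mu\prod_h(1-\rho_h(s_h))\le\mathbb E_\mu\sum_h\rho_h(s_h).$$
Therefore
$$
\Phi_1(s_1)-\sigma(\Lambda)\ge v_1(s_1)-8\Lambda\,\mathbb E_\mu\sum_h\rho_h(s_h)-e^{-\Lambda}.\tag{6}
$$
The alarms are now counted under the learner's own policy. Their variance term is controlled by that policy's suboptimality.

**Lemma A.3.** Every policy $\mu$ satisfies
$$\mathbb E_\mu\sum_h\mathrm{Var}_\mu q^\mu_h(s_h)\le2\Delta^\mu.$$
Moreover, $\Delta^\mu\le\mathrm{KL}(\pi^*\Vert\mu)$ for every optimal policy $\pi^*$.

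*Proof.* See §C.4.

Since $\mathrm{Var}_\mu\tilde q_h\le2\mathrm{Var}_\mu q_h+2\mu[(\tilde q_h-q_h)^2]$, definition (2) gives
$$
\rho_h\le\frac{\mathrm{Var}_\mu q_h}{8\Lambda^2}+\mu[(\tilde q_h-q_h)^2]+8\mu w_h.
$$
Lemmas A.1 and A.3 then yield
$$
\mathbb E\,\mathbb E_\mu\sum_h\rho_h(s_h)\le\frac{\Delta^\mu}{4\Lambda^2}+720\Lambda^2HD(n)+He^{-\Lambda}.\tag{7}
$$
Combine (5)–(7) and use $2/\Lambda\le1/2$ to obtain
$$
\frac{\mathrm{KL}(\pi\Vert\pi^t)-\mathbb E\,\mathrm{KL}(\pi\Vert\pi^{t+1})}{\eta}\ge\frac{\Delta^{\pi^t}}2-\Delta^\pi-5760\Lambda^3HD(n)-17\Lambda He^{-\Lambda}.
$$
Take total expectations and average over $t$. The left side telescopes to at most $64\Lambda\,\mathrm{KL}(\pi\Vert\pi^{\mathrm{LLM}})/T$. Multiplying by $2H$ proves the theorem. ∎

## Appendix B: Proofs of the Remaining Main Results

### B.1 Proof of Theorem 5.3

**(a)** Lemma A.3 gives $V^*-V^{\pi^{\mathrm{LLM}}}\le H\min\{1,\kappa\}$. For smaller $\epsilon$, apply Theorem 5.2 with $\pi=\pi^*$, Lemma 4.1, and
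$$
\Lambda=\Bigl\lceil C'\log\frac{2H^2}\epsilon\Bigr\rceil,\qquad T=\Bigl\lceil\frac{C'\Lambda H\kappa}\epsilon\Bigr\rceil,\qquad n=\Bigl\lceil\frac{C'\Lambda^3H^2d}\epsilon\Bigr\rceil.
$$
For a large absolute constant $C'$, each of the three error terms is at most $\epsilon/3$. Each rounded quantity is at least one, so the episode count $8\Lambda nT$ has the stated order.

**(b)** Put $n_0=\sqrt{HdK/\kappa}$. If $n_0<1$, the claimed bound exceeds the trivial bound $HK$. Otherwise, take any integer $n\in[n_0,2n_0]$, and set $\Lambda=8+\lceil\log(KH^2)\rceil$ and $T=\lceil K/(8\Lambda n)\rceil$. Stop after $K$ episodes. Note that
$$n_0H\kappa=\frac{KH^2d}{n_0}=\sqrt{H^3d\kappa K}.$$

If $8\Lambda n>K$, only the LLM policy is played. The regret is then at most $KH\kappa\le16\Lambda n_0H\kappa$.

If $8\Lambda n\le K$, the $T$ full rounds contain at most $2K$ episodes, and completing the last round cannot decrease the regret. Lemma 4.1 implies the weaker inequality
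$$
D(n)\le\frac{4d}n+\frac{\kappa n}{HK}.\tag{8}
$$
By Theorem 5.2, the expected regret is
$$
O\bigl(\Lambda^2nH\kappa+\Lambda^3KH^2D(n)+\Lambda KH^2e^{-\Lambda}\bigr)=O\bigl(\Lambda^3\sqrt{H^3d\kappa K}+\Lambda\bigr).
$$
Here $n_0\le K$ forces $\kappa K\ge Hd\ge1$, so the last term is absorbed.

**(c)** For each $n=2^i$ with $0\le i\le\lceil\log_2K\rceil$, make $\lceil\log_2(2/\delta)\rceil$ independent runs as in (b). Let $M$ be the total number of runs, and give each run $K'=\lfloor K/(2M)\rfloor$ episodes. If $K'=0$, the claim is trivial. Each run proposes the policy of a uniformly random one of its episodes. Evaluate every proposal on $K'$ fresh episodes and return the empirically best one.

Some grid value has expected suboptimality $\tilde O(\sqrt{H^3d\kappa/K'})$. To see this, let $n_0=\sqrt{HdK'/\kappa}$.

- If $n_0<1$, the bound is trivial.
- If $1\le n_0\le K$, the grid meets $[n_0,2n_0]$, and (b) applies.
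- If $n_0>K$, the largest grid value plays only the LLM policy. Since $\kappa<Hd/K'$, its suboptimality is at most $H\kappa\le\sqrt{H^3d\kappa/K'}$.

By Markov's inequality and independence, with probability at least $1-\delta/2$ one proposal is within twice this bound. By Hoeffding's inequality, with probability at least $1-\delta/2$ all evaluations are accurate to $H\sqrt{\log(4M/\delta)/(2K')}$. The claim follows. ∎

### B.2 Proof of Theorem 5.4

**Parameters.** Set
$$
p=\min\{1,\kappa\},\quad k=\max\{1,\lfloor\kappa/4\rfloor\},\quad J=\lfloor(d-4)/k\rfloor,\quad H_0=\lfloor H/2\rfloor,\quad H_1=H-H_0-1.
$$
These satisfy $\kappa/8\le pk\le\kappa$, $Jk\ge d/4$, $H_0\ge H/3$ and $H_1\ge H/4$. Let
$$
\beta=\min\Bigl\{\frac14,\ \frac k8\sqrt{\frac{JH_0}{Kp}}\Bigr\}.
$$

**Construction.** The actions are $\{\pm1\}^k$, and the prior is uniform. The states are $\mathsf{wait}$, decision states $1,\dots,J$, and absorbing states $\mathsf{good}$ and $\mathsf{bad}$.

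Episodes start in $\mathsf{wait}$. At step $h\le H_0$, regardless of the action, this state moves to each decision state with probability $p/\bigl(J(H_0-p(h-1))\bigr)$ and otherwise stays put. After step $H_0$ it is absorbing. Thus each pair $(h,j)$ with $2\le h\le H_0+1$ and $j\in[J]$ is visited with probability $p/(JH_0)$ under every policy.

Each such pair has an unknown vector $\theta_{h,j}\in\{\pm1\}^k$. Set $\theta_{h,j}=0$ at other steps. Action $a$ at $(h,j)$ leads to $\mathsf{good}$ with probability
$$\frac12+\frac{\beta}{k}\langle\theta_{h,j},a\rangle,$$
and to $\mathsf{bad}$ otherwise. The reward is one in $\mathsf{good}$ during the last $H_1$ steps, and zero elsewhere.

Give the three named states the features $e_1,e_2,e_3$. Give $(j,a)$ the feature $(e_4+a^{(j)}/\sqrt k)/\sqrt2$, where $a^{(j)}$ places $a$ in the $j$-th of $J$ further blocks of $k$ coordinates. Rewards and transitions are linear in these features, whose dimension is $4+Jk\le d$. The usual normalization also holds: the features have norm one, and for $|V|\le1$ the coefficient vector of $P_hV$ has squared norm at most $5+J/2\le d$.

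The policy that plays $\theta_{h,j}$ at reachable decision states and follows the prior elsewhere is optimal. Its divergence from the prior is $pk\log2\le\kappa$.

**Information bound.** Suppose $\theta$ and $\theta'$ differ in one coordinate of one vector $\theta_{h,j}$. Their transition probabilities differ only at $(h,j)$, where they lie in $[1/4,3/4]$ and differ by $2\beta/k$. The divergence between Bernoulli laws with means $b,b'$ is at most $(b-b')^2/(b'(1-b'))$. By the chain rule, the divergence between the laws of the $K$ episodes is at most
$$
\frac{Kp}{JH_0}\cdot\frac{16}3\Bigl(\frac{2\beta}k\Bigr)^2\le\frac13.
$$
Pinsker's inequality bounds their total variation distance by $1/2$.

Draw $\theta$ uniformly. By pairing parameters that differ in one coordinate, we see that an action drawn from $\hat\pi_h(\cdot\mid j)$ gets each coordinate of $\theta_{h,j}$ wrong with probability at least $1/4$. Given a visit, each wrong coordinate costs $2\beta H_1/k$. The expected suboptimality is therefore at least
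$$
\frac{p\beta H_1}2\ge\frac H8\min\Bigl\{\frac p4,\ \frac18\sqrt{\frac{pk\cdot Jk\cdot H_0}K}\Bigr\}\ge\frac H8\min\Bigl\{\frac p4,\ \frac18\sqrt{\frac{\kappa dH}{96K}}\Bigr\}.
$$
For regret, apply this bound to the policy of a uniformly random episode. ∎

### B.3 Proof of Corollary 5.5

**(a)** Every policy has divergence at most $H\log|\mathcal A|$ from the uniform policy. Apply Theorem 5.3(b).

**(b)** Under this normalization, $\|\phi_h\|\le1$, and the optimal action-value function for rewards has a coefficient vector of norm at most $2H\sqrt d$. Put $\zeta=\epsilon/(8H^2\sqrt d)$. At each $(h,s)$, greedily select a maximal set of actions whose features are $\zeta$-separated. It has at most $(3/\zeta)^d$ elements. Use the uniform distribution on this set as the prior.

Let $\pi$ play a selected action whose feature is within $\zeta$ of that of an optimal action. Then $V^*-V^\pi\le2H^2\sqrt d\,\zeta=\epsilon/4$, and the divergence of $\pi$ from the prior is at most $Hd\log(3/\zeta)$. Apply Theorem 5.2 to $\pi$, with the parameters of §B.1(a) for accuracy $\epsilon/2$.

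**(c)** The proof of Theorem 5.3(b) uses linearity only through (8), and only when $n\le K$. Take $j=\lceil B^2HK/(\kappa n)\rceil$ in Lemma 4.1. Then $j(n+1)\le2nj\le N$ and $B^2/(4j)\le\kappa n/(HK)$. Since the information gain is nondecreasing, (8) holds with $d=1+\gamma_N$. ∎

## Appendix C: Proofs of Auxiliary Lemmas

We use the following observation twice. Condition on the step-$h$ pairs of all batches in a group. For the main group, also condition on the pilot data. This fixes the best batch at $(h,x)$, its uncertainty $\omega$, and its weights $\alpha$.

By the Markov property, the continuations of its episodes remain independent. Each target lies in $[0,1]$ and has mean $f(x^i)$, where $f=q_h$ for remaining losses and $f=u_h$ for no-alarm probabilities. Both functions belong to $\mathcal F_h$ by Assumption 2.1. If $\omega<1$, then by (1) the prediction error $\xi$ at $x$ satisfies, conditionally,
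$$
\|\alpha\|_2^2\le\omega,\qquad|\mathbb E\xi|\le\omega,\qquad\mathbb E\xi^2\le\tfrac14\|\alpha\|_2^2+|\mathbb E\xi|^2\le\omega.\tag{9}
$$

### C.1 Proof of Lemma A.1

Fix $(h,x)$ and drop it from the notation. If $w=1$, then $(\tilde q-q)^2\le w$. Otherwise, the best pilot batch has uncertainty $\omega\le w/(40\Lambda^2)$. By (9) and Hoeffding's inequality, with probability at least $1-2e^{-2\Lambda}$,
$$
(\tilde q-q)^2\le\bigl(\omega+\sqrt{\Lambda\omega}\bigr)^2\le4\Lambda\omega\le w.
$$
Here clipping can only reduce the error. Since $(\tilde q-q)^2\le1$ and $2e^{-2\Lambda}\le e^{-\Lambda}$, the first claim follows.

The variables $w,w'\in[0,1]$ are independent, so Jensen's inequality gives
$$\mathbb E(\bar w-w)_+\le\mathbb E(w'-w)_+\le\mathbb P(w'>w).$$
The uncertainties of the $8\Lambda$ batches are i.i.d. Order them, breaking ties uniformly at random. If $w'>w$, the first $2\Lambda$ all come from pilot batches. This has probability at most $2^{-2\Lambda}\le e^{-\Lambda}$. Hence $\mathbb E\chi\le8e^{-\Lambda}$.

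Finally, $\omega^{\rm med}$ is at most twice the average pilot uncertainty. Under $\mathbb E_\mu$, the query is independent of the batches and has the same law as their step-$h$ pairs. Thus $\mathbb E\,\mathbb E_\mu w_h\le40\Lambda^2\cdot2D(n)$. ∎

### C.2 Proof of Lemma A.2

We need two exponential moments of the estimate.

**Lemma C.1.** For every $h$ and $x$,
$$
\mathbb E'e^{\hat z_h(x)}\le e^{z_h(x)},\qquad\mathbb E'e^{-\eta\hat z_h(x)}\le e^{-\eta z_h(x)}\bigl(1+6\eta\Lambda\bar w_h(x)\bigr).
$$

*Proof.* See §C.3.

**The bound on $g_h$.** Concavity of $\log(1+y)$ and Lemma C.1 give $\mathbb E'g_h\le\sigma(z_h)$. Convexity of the square gives $z_h\le\ell_h+P_h\bar z_{h+1}$. The function $\sigma$ is increasing, 1-Lipschitz and convex, and $\ell_h\ge0$. Therefore
$$
\mathbb E'g_h\le\ell_h+\sigma(P_h\bar z_{h+1})\le\ell_h+P_h\Phi_{h+1}.
$$

**The bound on $G_h$.** Fix $(h,s)$ and drop it from the notation. Since $g\ge0$, we have $G\ge0$. If $\bar u\le1/2$, then $\Phi\le\sigma(1-2\Lambda)\le e^{-\Lambda}$, and the claim follows.

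Assume now that $\bar u>1/2$. Then $\mu u>1/2$ and $\rho<1/2$, so the truncation in (2) is inactive. Define
$$
z^\circ=-\frac1\eta\log\mu\bigl[\mathbb E'e^{-\eta\hat z}\bigr].
$$
The function $\psi(y)=(1+y^{-1/\eta})^{-\eta}$ satisfies $\psi(e^{-\eta z})=e^{-\eta\sigma(z)}$. It is concave because $\psi'(y)=(1+y^{1/\eta})^{-1-\eta}$ is decreasing. Two applications of Jensen's inequality give
$$
\mathbb E'G\ge-\frac1\eta\log\mu\bigl[\mathbb E'\psi(e^{-\eta\hat z})\bigr]\ge-\frac1\eta\log\psi(e^{-\eta z^\circ})=\sigma(z^\circ).\tag{10}
$$

The values of $z$ lie in $[-3\Lambda,\Lambda+1]$, an interval of length at most $5\Lambda$. Hence $e^{-\eta z}\le e^{5/64}\mu[e^{-\eta z}]$ at every action. Since $6e^{5/64}<7$, Lemma C.1 implies
$$
\mu\bigl[\mathbb E'e^{-\eta\hat z}\bigr]\le\mu[e^{-\eta z}]\,(1+7\eta\Lambda\,\mu\bar w).
$$
Apply $e^y\le1+y+y^2$, valid for $|y|\le1$, to $y=-\eta(z-\mu z)$. This gives
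$$
z^\circ\ge\mu z-\eta\mathrm{Var}_\mu z-7\Lambda\,\mu\bar w.
$$
By the definition of $z$, and because the square is 2-Lipschitz on $[0,1]$,
$$
\mu z=v+\Lambda\bigl(4(\mu u)^2-3\bigr)+4\Lambda\mathrm{Var}_\mu u,\qquad\mathrm{Var}_\mu z\le2\mathrm{Var}_\mu q+128\Lambda^2\mathrm{Var}_\mu u.
$$
As $128\eta\Lambda^2=2\Lambda$, the total coefficient of $\mathrm{Var}_\mu u$ is nonnegative. Thus
$$
z^\circ\ge v+\Lambda\bigl(4(\mu u)^2-3\bigr)-2\eta\mathrm{Var}_\mu q-7\Lambda\,\mu\bar w.\tag{11}
$$

The alarm rate covers the last two terms. Using $4\eta=1/(16\Lambda)$ and the definitions of $\rho$ and $\chi$,
$$
2\eta\mathrm{Var}_\mu q+7\Lambda\mu\bar w\le4\eta\mathrm{Var}_\mu\tilde q+4\eta\,\mu[(\tilde q-q)^2]+7\Lambda\mu\bar w\le\Lambda\rho+\Lambda\,\mu\chi.
$$
Moreover, $\mu u>1/2$ implies
$$4(\mu u)^2-4\bar u^2=4(\mu u)^2\rho(2-\rho)\ge\rho.$$
Substituting both inequalities into (11) gives $z^\circ\ge\bar z-\Lambda\mu\chi$. By (10) and the Lipschitz property of $\sigma$, we conclude that $\mathbb E'G\ge\Phi-\Lambda\mu\chi$. ∎

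### C.3 Proof of Lemma C.1

Fix $(h,x)$ and condition as in (9). It suffices to prove both inequalities conditionally, with $w'$ in place of $\bar w$. Averaging then finishes the proof, because $\mathbb E'w'=\bar w$.

If $w'=1$, then $0\le z-\hat z\le5\Lambda$. Both inequalities follow, since $e^{5\eta\Lambda}=e^{5/64}\le1+6/64$.

Suppose $w'<1$, so that $w'=40\Lambda^2\omega$. Put $\xi=\hat u-u$. We have
$$
\min\{\hat u^2,4\}=u^2+2u\xi+R\qquad\text{with}\qquad|R|\le\xi^2.
$$
Indeed, $R\le\xi^2$ always holds, with equality when $|\hat u|\le2$. When $|\hat u|>2$, we have $R\ge3-2|\xi|\ge-\xi^2$.

Let $Z=\hat z+w'$. Applying (9) to both predictions gives
$$
|\mathbb EZ-z|\le\omega+4\Lambda(2\omega+\omega)\le13\Lambda\omega.
$$
The function $\min\{y^2,4\}$ is 4-Lipschitz. Changing the continuation of episode $i$ therefore changes $Z$ by at most $(1+16\Lambda)|\alpha_i|\le17\Lambda|\alpha_i|$.

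A function $Z$ of independent variables with bounded differences $b_i$ satisfies $\log\mathbb Ee^{\theta(Z-\mathbb EZ)}\le\theta^2\sum_ib_i^2/8$ (McDiarmid, 1989). For $|\theta|\le1$ and $\Lambda\ge8$, it follows that
$$
\log\mathbb Ee^{\theta(Z-z)}\le13|\theta|\Lambda\omega+\frac{289}8\theta^2\Lambda^2\omega\le40|\theta|\Lambda^2\omega=|\theta|w'.
$$
Taking $\theta=1$ gives $\mathbb Ee^{\hat z}\le e^z$. Taking $\theta=-\eta$ gives
$$
\mathbb Ee^{-\eta\hat z}\le e^{-\eta z}e^{2\eta w'}\le e^{-\eta z}(1+6\eta\Lambda w').\qquad∎
$$

### C.4 Proof of Lemma A.3

Let $\delta_h=q_h^*(s_h,a_h)-v_h^*(s_h)\ge0$ and $X=\sum_h\delta_h$. Telescoping gives
$$
\mathbb E_\mu\Bigl[\sum_{k\ge h}\delta_k\Bigm|s_1,a_1,\dots,s_h,a_h\Bigr]=q_h^\mu(s_h,a_h)-v_h^*(s_h)\le1.\tag{12}
$$
In particular, $\mathbb E_\mu X=\Delta^\mu$.

Consider the Doob martingale of $X$ that reveals states and actions one at a time. By (12), its increment on revealing $a_h$ is $q^\mu_h(s_h,a_h)-v^\mu_h(s_h)$. Orthogonality of the increments and (12) give
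$$
\mathbb E_\mu\sum_h\mathrm{Var}_\mu q^\mu_h(s_h)\le\mathbb E_\mu X^2\le2\,\mathbb E_\mu\sum_h\delta_h\sum_{k\ge h}\delta_k\le2\Delta^\mu.
$$

For the second claim, apply (12) at the first step with $\delta_h>0$ to get $\Delta^\mu\le\mathbb P_\mu(X>0)$. Under an optimal policy, $X=0$ almost surely. The divergence in Definition 5.1 is the KL divergence between trajectory laws, so the data-processing inequality gives
$$
\mathrm{KL}(\pi^*\Vert\mu)\ge-\log\mathbb P_\mu(X=0)\ge\mathbb P_\mu(X>0).\qquad∎
$$

### C.5 Proof of Lemma 4.1

Let $\Gamma$ be the Gram matrix of $x^0,\dots,x^n$, with indices starting at zero.

**Linear case.** Let $\Pi$ be the orthogonal projection onto the range of $\Gamma$. If $\Pi_{00}<1$, put
$$y=\frac{(I-\Pi)e_0}{1-\Pi_{00}}.$$
Then $y_0=1$, $\sum_iy_i\phi_h(x^i)=0$ and $\|y\|_2^2=1/(1-\Pi_{00})$. The weights $\alpha_i=-y_i$ therefore have zero bias and squared norm $\Pi_{00}/(1-\Pi_{00})$.

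Together with $\omega_h\le1$, this gives $\omega_h\le2\Pi_{00}$ in all cases. By exchangeability,
$$\mathbb E\Pi_{00}=\frac{\mathbb E\operatorname{tr}\Pi}{n+1}\le\frac d{n+1}.$$

**Kernel case.** Take $\Pi=I-(I+j\Gamma)^{-1}$, and define $y$ and $\alpha$ as above. Now $y^\top(I+j\Gamma)y=1/(1-\Pi_{00})$, so
$$
\|\alpha\|_2^2+j\,y^\top\Gamma y=\frac{\Pi_{00}}{1-\Pi_{00}}.
$$
The bias in (1) is $B\sqrt{y^\top\Gamma y}\le j\,y^\top\Gamma y+B^2/(4j)$. Hence $\omega_h\le2\Pi_{00}+B^2/(4j)$.

Finally,
$$\operatorname{tr}\Pi\le\log\det(I+j\Gamma)\le2\gamma_{j(n+1)}.$$
The first inequality is $\lambda/(1+\lambda)\le\log(1+\lambda)$ applied to the eigenvalues of $j\Gamma$. The second follows by repeating each point $j$ times. Exchangeability completes the proof. ∎
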